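# SLOPE-FREE CERTIFICATES FOR WORST-CASE SENSITIVITY AND THE OVERHEAD THEY REQUIRE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of noisy queries needed to certify $\sup|\Delta|\le\tau$ for an unknown $L$-Lipschitz contrast on $[-1,1]^d$ with the max metric. The comparison of Anonymous (2026) needs an $(L/16)$-Lipschitz instance. We remove the slope condition and bound the resulting overhead from both sides. Let $\ell=\log(1/\alpha)$ and let $V$ be the cap-covering value of the instance, so that order $V\ell$ queries are necessary. Put $K=1+\log V/\log\ell$ and $q=\lfloor(d-1)/2\rfloor$. One procedure, which is not told the margin, spends $O_d(K^qV\ell+V\operatorname{polylog}V)$ queries in expectation on every instance with $\sup|\Delta|<\tau$. Once $\ell$ exceeds a power of $\log V$, this is instance-optimal up to a constant in the plane. For $d=4$, the best worst-case overhead of any procedure is exactly of order $K$. In all other dimensions $d\ge3$ it lies between $K^{q-1}$ and $K^q$; this last factor remains open. For $d\ge4$, bounded overhead therefore requires $\ell$ to be a positive power of $V$, and any positive power suffices.

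## 1 INTRODUCTION

A point at which the contrast is far below the tolerance clears a whole cube around it. If the contrast has slope exactly $L$, that cube can reach a large set on which the contrast almost touches the tolerance. One well-placed location then does the work of polynomially many tree cells. A procedure that does not know the contrast has to find such locations through noise.

Theorems 4C, 4D and 6 of Anonymous (2026) bracket the certification cost between a cap-packing functional $Q$ and a margin integral $L^dJ$. The two sides agree, up to a logarithm, under five conditions. These include an $(L/16)$-Lipschitz instance and a batch schedule built from a supplied margin. Without the slope condition, both functionals can be wrong by a polynomial factor (Proposition 1). We use a covering value $V$ instead, and ask how close a single procedure can come to $V\log(1/\alpha)$ on all instances at once.

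### 1.1 THEOREM-LEVEL RELATION TO EARLIER WORK

**Theorem 1: a standard benchmark.** The value $V$ is a quadratic form of the characteristic time of Chernoff (1959) and Garivier & Kaufmann (2016). Its alternatives are the Lipschitz caps of Magureanu et al. (2014). We claim no novelty for this lower bound.

**Theorem 2: finite confidence without a slope margin.** Bachoc et al. (2021) and de Montbrun & Gerchinovitz (2024) bound the cost of certified Lipschitz maximization by margin integrals or the corresponding packing sums. The closest later work is Zhao (2026), on certified maximization with Gaussian noise. It matches the integral up to an iterated logarithm when the slope is below $L$, and for all slopes when $d=1$. It shows that the slope condition cannot be dropped when $d\ge2$. It also identifies the cost for a fixed instance as $\alpha\to0$. Theorem 2 concerns the threshold decision and gives a finite-confidence bound, uniform over all instances, in terms of the characteristic value itself.

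The procedure uses several known devices: multilevel rounding from range searching (Bentley & Maurer, 1980), inner approximation of heavy ranges (Mustafa & Ray, 2017), multiplicative weights (Freund & Schapire, 1999), and exploration followed by verification (Karnin, 2016). The new step is Lemma 1, which lowers the exponent from $d$ to $\lfloor(d-1)/2\rfloor$. Its choice of the smaller of two sign classes follows Seidel's (1995) proof of the upper bound theorem.

**Theorem 3: an obstruction at high confidence.** Baran & Demaine (2003) compare adaptive cost with certificate size for noiseless Lipschitz curves. Chen et al. (2017) show that a characteristic value can be unattainable at moderate confidence in combinatorial bandits. Our obstruction lasts until $\log(1/\alpha)$ is polynomial in $V$. For $d\ge5$ it uses equal-volume boxes and their encoding by dominance, as in Chazelle (1990) and Afshani et al. (2012).

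**Contributions.** The main results are the slope-free upper bound (Theorem 2) and the lower bound on overhead (Theorem 3). Corollary 1 combines them.

## 2 TARGET AND QUERY MODEL

Let $\mathcal Z=[-1,1]^d$, let $\|\cdot\|$ be the max norm, and fix $\tau\in(0,1)$ and $L>0$. An *instance* is an $L$-Lipschitz function $\Delta:\mathcal Z\to[-1,1]$. Write $M=\max|\Delta|$.

**Assumption 1 (fresh bounded observations).** A query at an adaptively chosen $x$ returns a fresh draw from a law on $[-1,1]$ with mean $\Delta(x)$.

A paired intervention is one such query. As in Anonymous (2026), lower bounds refer to the *binary oracle*, whose observations are $\pm1$.

A procedure may report SENSITIVE ($M>\tau$), INSENSITIVE ($M\le\tau$), or UNRESOLVED. Its number of queries is $T$. Fix $\alpha\le1/16$ and put $\ell=\log(1/\alpha)$. A procedure is *valid* if, on every instance, a wrong decisive report has probability at most $\alpha$. It is *admissible* if it is valid and reports INSENSITIVE with probability at least $3/4$ whenever $M<\tau$. Running at level $\alpha/p$ gives family-wise validity over $p$ candidates.

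For an instance with $M<\tau$ and a sign $\varepsilon=\pm1$, define the *slack*
$$v_\varepsilon(x,z)=\big(\tau-\varepsilon\Delta(x)-L\|x-z\|\big)_+ .$$
A *design* is a finite measure on query locations. The *cap-covering value* is
$$V=V(\Delta)=\inf\Big\{\mu(\mathcal Z):\ \int v_\varepsilon(x,z)^2\,\mu(dx)\ge1\ \text{ for all }z\in\mathcal Z,\ \varepsilon=\pm1\Big\}.\tag{1}$$
Rounding to a fine grid shows that finitely supported designs give the same infimum. Since $v_\varepsilon(x,z)\le\tau-\varepsilon\Delta(z)$, we have $V\ge(\tau-M)^{-2}>1$. Integrating the constraint along an edge of $\mathcal Z$, with $v_\varepsilon\le(2-L\|x-z\|)_+$, gives $V\ge L/3$. Throughout,
$$q=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad K(V)=1+\frac{\log V}{\log\ell}.$$

## 3 SLOPE-FREE CERTIFICATES AND THEIR OVERHEAD

**Theorem 1 (cap-covering lower bound).** Use the binary oracle and let $M<\tau$. A valid procedure with $\mathbb ET<\infty$ satisfies, for all $z$ and $\varepsilon$,
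$$\Pr(\text{INSENSITIVE})\,\ell-\log2\ \le\ \frac1{1-\tau^2}\,\mathbb E\sum_{t\le T}v_\varepsilon(x_t,z)^2.\tag{2}$$
Hence every admissible procedure has $\mathbb ET\ge\frac12(1-\tau^2)V\ell$.

*Proof.* For $0<\eta<1-\tau$ let $\Delta'=\varepsilon\max\{\varepsilon\Delta,\ \tau+\eta-L\|\cdot-z\|\}$. This is a sensitive instance with $|\Delta'|\le\tau+\eta$ and $|\Delta'-\Delta|\le v_\varepsilon(\cdot,z)+\eta$. Binary observations with means $a,a'$ have divergence at most $(a-a')^2/(1-a'^2)$. Apply the KL chain rule, then data processing for the event INSENSITIVE, then $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. Letting $\eta\downarrow0$ gives (2).

For an admissible procedure the left side of (2) is at least $\ell/2$. Its expected occupation measure, divided by $(1-\tau^2)\ell/2$, is therefore feasible in (1). □

To compare with Anonymous (2026), put $\gamma=\tau-M$ and $J=\int(\tau-|\Delta|)^{-(d+2)}$. Their cap at $z$ is $\Delta'$ above with $\eta=\gamma$ and $\varepsilon=\operatorname{sign}\Delta(z)$. It changes $\Delta$ on a set $S_z$, with largest one-query divergence $\kappa_z$. Their $Q$ is the supremum of $\sum\kappa_z^{-1}$ over families with disjoint sets $S_z$.

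**Proposition 1 (both earlier functionals fail at slope $L$).** Always $Q\le2V$. Let $d\ge2$, $\tau=1/2$, $L=1/4$ and $\gamma\le1/8$. There is an instance with margin $\gamma$, $V=\gamma^{-2}$ and $J\gtrsim_d\gamma^{-(d+1)}$. There is another with $Q\le\gamma^{-2}$ and $V\gtrsim_d\gamma^{-(d+1)}$.

*Proof.* Let $h_z=\tau+\gamma-|\Delta(z)|$. Pinsker's inequality gives $\kappa_z\ge h_z^2/2$. The slack of the cap's sign is at most $h_z$ and vanishes off $S_z$. So a feasible design has $\mu(S_z)\ge h_z^{-2}\ge1/(2\kappa_z)$, and $Q\le2V$.

For $\Delta=\tau-\gamma-L(1-\|x\|)$, mass $\gamma^{-2}$ at the origin is feasible. The boundary layer of width $\gamma$ gives the bound on $J$.

For $\Delta=\tau-\max\{\gamma,L(1-\|x\|)\}$, every $S_z$ contains the origin, so $Q\le\gamma^{-2}$. On the face $z_1=1$ we have $v_{+1}(x,z)\le\gamma\mathbf 1\{\|x-z\|<\gamma/L\}$. Averaging the constraint over that face gives $V\ge L^{d-1}\gamma^{-(d+1)}$. □

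**Theorem 2 (one procedure for all slopes).** There are a constant $C_d\ge1$ and an admissible procedure, with inputs $(d,L,\tau,\alpha)$ only, such that under Assumption 1 every instance with $M<\tau$ satisfies
$$\mathbb ET\ \le\ C_d\,V\Big[K(V)^{q}\,\ell+(\log 4V)^{C_d}\Big].\tag{3}$$
The procedure makes a decisive report almost surely whenever $M\ne\tau$.

The proof is in Appendix A. For the converse, define the best overhead under the binary oracle by
$$R_d(\bar V,\alpha)=\inf_{\text{admissible}}\ \ \sup_{M(\Delta)<\tau,\ V(\Delta)\le\bar V}\ \frac{\mathbb E_\Delta T}{V(\Delta)\,\ell}.$$

**Theorem 3 (unavoidable overhead).** For all $d,\tau,L$ there are $c>0$ and $V_0$ such that, whenever $\bar V\ge V_0$ and $\ell\ge\log\bar V$:

(a) $R_d(\bar V,\alpha)\ge c\,K(\bar V)^{q-1}$ for $d\ge5$;

(b) $R_4(\bar V,\alpha)\ge c\,K(\bar V)$.

The proof is in Appendix B. Theorems 1–3 give the following at once.

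**Corollary 1 (overhead by dimension).** Fix $d,\tau,L$. Let $\bar V$ be large, $\ell\ge(\log4\bar V)^{C_d}$ and $K=K(\bar V)$. Then
$$R_1\asymp R_2\asymp1,\qquad R_4\asymp K,\qquad K^{q-1}\lesssim R_d\lesssim K^{q}\quad(d\ge3).$$
For $d\ge4$, $R_d$ stays bounded along a sequence in this range if and only if $\ell\ge\bar V^{\eta}$ for some fixed $\eta>0$.

The exponent $q$ comes from the next lemma. Fix integers $b\ge2$ and $k\ge1$. A *type* is a vector $j\in\{1,\dots,k\}^d$, and $i(j)$ is the first index at which $j$ is largest. For $c\in\mathbb R^d$, let $[c]_j$ be $c$ with coordinate $i$ rounded down to a multiple of $b^{-j_i}$. Vectors are ordered coordinatewise.

**Lemma 1 (short lists of merged roundings).** Let each point $c$ of a set $\mathcal C\subset\mathbb R^d$ carry a set $S(c)$ of types. Suppose that, for each $j$, the set $\{[c]_j:j\in S(c)\}$ has no chain of more than $H$ elements. For $j\in S(c)$ and $I\subseteq\{1,\dots,d\}$, let $j^I(c)$ be the coordinatewise maximum of
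$$\{j'\in S(c):\ j'_i\le j_i\text{ for all }i\in I\}.\tag{4}$$
Then there are lists $\mathcal L(j,a)$, each of at most $2^d(k^dH)^{d2^d}$ points, with the following property. For every $c$ and $j\in S(c)$, some $I\ni i(j)$ with $|I|\le q+1$ satisfies
$$[c]_{j^I(c)}\in\mathcal L(j,[c]_j).$$

*Proof.* Colour each element of $\{[c]_j:j\in S(c)\}$ by the length of the longest chain ending at it. There are at most $H$ colours, and comparable elements of one colour are equal.

Fix $(j,a)$, and consider the points $c$ with $j\in S(c)$ and $[c]_j=a$. For each $I$ and each coordinate, choose a type $j'$ in (4) that attains the maximum in that coordinate. Record $j'$ and the colour of $[c]_{j'}$. These records form the *signature* of $c$. There are at most $(k^dH)^{d2^d}$ signatures, and a signature determines every $j^I(c)$. For each signature that occurs, pick one representative $c'$ and list $[c']_{j^I(c')}$ for all $I$.

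Now let $c$ have representative $c'$. Split the $d-1$ indices other than $i(j)$ according to whether $c_i\le c'_i$ or $c_i>c'_i$. Let $I$ be the smaller class together with $i(j)$, so that $|I|\le q+1$.

Take a type $j'$ recorded for $I$. The roundings $[c]_{j'}$ and $[c']_{j'}$ agree on $I$, because there $j'_i\le j_i$ and $[c]_j=[c']_j$. Outside $I$, all their differences have the same weak sign. They are therefore comparable, and having the same colour, they are equal. Each coordinate of $j^I(c)$ is attained by such a $j'$. Hence $[c]_{j^I(c)}=[c']_{j^I(c')}$. □

## 4 SCOPE AND CONCLUSION

The slope condition and the supplied margin can both be removed once $Q$ and $J$ are replaced by $V$. In the range of Corollary 1, the overhead is constant in the plane and has order exactly $K$ in dimension four. For $d=3$ and $d\ge5$, our bounds differ by one factor of $K$.

The exponent $C_d$ in (3) is large and has not been optimized. At constant $\alpha$, on instances with a slope margin, tree search has the smaller guarantee. Alternating queries between two procedures, each at level $\alpha/2$, retains both guarantees up to a constant factor. We give no instance-wise cost bound for sensitive instances, and $L$ must be a valid bound.

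# APPENDIX

## A PROOF OF THEOREM 2

Constants in this appendix depend only on $d$, and $C$ may change between occurrences.

**Normalization.** Rescale the domain to $[-L,L]^d$. Fix a sign $\varepsilon$ and put $m=\tau-\varepsilon\Delta$. Extend $m$ to $\mathbb R^d$ by coordinatewise projection onto the domain, and answer outside queries at their projections. Then $m$ is 1-Lipschitz. A query at $y$ yields an observation with mean $m(y)$ in an interval of length 2. If $M<\tau$, then $0<m<2$.

We build a *certifier* that tests $m>0$ in stages with budgets $B=B_0,2B_0,4B_0,\dots$, where $B_0=\max\{L,4\}$. A stage uses an integer $b\ge\max\{2,\log B\}$, chosen below. Let $k$ be least with
$$h:=b^{-k}\le\frac1{128\sqrt B}.$$
Let $G$ be a grid in the domain with covering radius at most $h$ and $|G|\le(1+L/h)^d$. Its points are the *targets*. The quantities $k$, $\log(1/h)$ and $\log|G|$ are all at most $b^C$.

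**From cubes to corners.** A *frame* consists of:

- a power of two $r\in[h/2,1/2]$;
- a half-open cell $E$ of the grid $(r/2)\mathbb Z^d$;
- an orientation of each axis.

Each target lies in at most $b^C$ frames. Within a frame, use oriented coordinates in which $\overline E=[0,r/2]^d$. A *corner* is a point $a\in[0,r]^d$, and its *hub* is $y(a)=a-r\mathbf 1$. For $z\in E$,
$$r-\|y(a)-z\|=\min_i(a_i-z_i)=:D(a,z).$$
A corner $c$ is *safe* if $m(y(a))\ge r$ for all $0\le a\le c$.

Suppose $M<\tau$ and $B>V$. Take a finitely supported feasible design $\mu$ of mass at most $B$, and write $v=v_\varepsilon$. Consider a support point $x$ with $\rho=m(x)\ge4h$. Choose $r\in(\rho/8,\rho/4]$. At most $34^d$ cells meet the open cube of radius $\rho$ about $x$. Orient each such cell so that $x_i\le r/4$ for all $i$, and put $c_i=\min\{x_i+\rho,r\}$.

For $0\le a\le c$ we have $-5r/4\le y(a)_i-x_i\le\rho-r$. Thus $\|y(a)-x\|\le\rho-r$, and $c$ is safe. If $z\in E$ and $v(x,z)>0$, then
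$$D(c,z)\ge\min\{v(x,z),r/2\}\ge v(x,z)/16.$$

Give each of these corners weight $2^{14}\mu(x)$. Points with $v(x,z)<64h$ contribute at most $1/4$ to the constraint at $z$. We obtain weights $\lambda$ on safe corners, of total mass at most $\Lambda B$ with $\Lambda=2^{14}34^d$, such that
$$\sum_{c:\ D(c,z)\ge4h}\lambda(c)D(c,z)^2\ge32\qquad(z\in G).\tag{5}$$
The sum runs over corners whose cell contains $z$. The weights $\lambda$ are used only in the analysis.

**Types.** The *type of $(c,z)$* has as its $i$-th entry the least $l\in\{1,\dots,k\}$ with
$$b^{-l}\lfloor b^lc_i\rfloor-z_i\ge3b^{-l}.$$
It exists when $D(c,z)\ge4h$. Put $s_j=b^{-\max_ij_i}\ge h$. For a corner $a$ with $[a]_j=a$, put
$$N(j,a)=\{z\in G\cap E:\ 3b^{-j_i}\le a_i-z_i<4b^{1-j_i}\text{ for all }i\}.$$
For a given frame and type, each target lies in at most $(4b)^d$ of these sets.

Let $(c,z)$ have type $j$. The defining inequality fails at level $j_i-1$, including level 0, so $c_i-z_i<4b^{1-j_i}$. Rounding lowers $c_i$ by less than $b^{-j_i}$. Hence
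$$z\in N(j,[c]_j),\qquad D(c,z)<4bs_j,\qquad D([c]_j,z)\ge\max\{3s_j,\tfrac34D(c,z)\}.\tag{6}$$

**Probes.** To *probe $y$ at precision $s$*, average $\lceil8\ell_0/s^2\rceil$ fresh observations and subtract $s/2$. The parameter $\ell_0$ is fixed below. The probe is *accurate* if its result lies in $[m(y)-s,m(y)]$. By Hoeffding's inequality this fails with probability at most $2e^{-\ell_0}$.

Let $\underline m(y)$ be the largest result so far in this stage, or $-\infty$ if there is none. Put
$$u(y,z)=(\underline m(y)-\|y-z\|-h)_+ .$$
The *information* that a design $\mu'$ gives to $z$ is $\sum_y\mu'(y)u(y,z)^2$.

**One exploration round.** The input is a probability $\nu$ on $G$. Let $\eta=1/(2\Lambda k^db^2)$. Call a pair $(j,a)$, in any frame, *significant* if $\nu(N(j,a))s_j^2\ge\eta/B$.

1. For every significant $(j,a)$, probe $y(a)$ at precision $s_j$.
2. Start with $U=G$. While some significant pair has $\underline m(y(a))\ge r-s_j$ and $\nu(U\cap N(j,a))s_j^2>1/B$, delete $N(j,a)$ from $U$.
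3. Put $w_j(c)=B\,\nu(U\cap N(j,[c]_j))s_j^2$. Call $c$ *light* if $w_j(c)\le1$ for all $j$, and let $S(c)=\{j:w_j(c)\ge\eta\}$. In each frame apply Lemma 1 to the light corners. Probe the hub of every point of $\mathcal L(j,a)$ at precision $s_j$.

*Lemma 1 applies with $H=\lceil(4bk)^d/\eta\rceil$.* Take a chain of $n$ roundings of type $j$ as in the lemma, with top element $[c]_j$ and $c$ light. The union of the corresponding sets $U\cap N(j,a)$ has $\nu$-mass at least $n\eta/((4b)^dBs_j^2)$. For every $z$ in this union, $(c,z)$ has a type $j'\le j$, and $s_{j'}\ge s_j$. By (6) and lightness, the union has mass at most $k^d/(Bs_j^2)$. Thus $n\le H$.

*Cost.* Summing over all significant pairs,
$$\sum s_j^{-2}\le\frac B\eta\sum\nu(N(j,a))\le b^CB.$$
Only significant pairs have nonempty lists, and each list has at most $b^C$ points. So the sum of $s^{-2}$ over all probes of a round is at most $b^CB$. This holds on every instance and every transcript.

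*Coverage.* Suppose $M<\tau$, $B>V$, and all probes are accurate. We claim that some design on the probed hubs, of mass at most
$$W=(1+d2^dk^q\Lambda)B,$$
gives information at least 1 to a set of $\nu$-mass at least $1/2$.

For each deletion in step 2, put mass $s_j^{-2}$ on $y(a)$. This is at most $B$ times the deleted $\nu$-mass, so the total is at most $B$. On $N(j,a)$ we have $u\ge3s_j-s_j-h\ge s_j$. Hence every target outside $U$ receives information at least 1.

Now let $c$ be safe. It is light, because any pair with $w_j(c)>1$ would still qualify for deletion. For each $j\in S(c)$, take the set $I$ supplied by Lemma 1. Group the types by
$$\big(i(j),\ I,\ (j_i)_{i\in I\setminus\{i(j)\}}\big).$$
There are at most $d2^dk^q$ groups. In each group choose a type $j^*$ with the largest entry at the common index $i(j)$. Put mass $\lambda(c)$ on the hub of $a^*=[c]_{(j^*)^I(c)}$.

Every $j$ in the group satisfies $j\le(j^*)^I(c)$ and $s_{j^*}\le s_j$. So $[c]_j\le a^*\le c$, and step 3 gives $\underline m(y(a^*))\ge r-s_j$. If $(c,z)$ has type $j$, then (6) yields
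$$u(y(a^*),z)\ge D([c]_j,z)-2s_j\ge\tfrac14D(c,z).\tag{7}$$

It remains to bound the terms of (5) whose type is outside $S(c)$. By (6), their $\nu$-integral over $U$ is at most
$$\Lambda B\cdot k^d\cdot16b^2\eta/B=8.$$
Their sum therefore exceeds 16 on a subset of $U$ of mass at most $1/2$. At every other target of $U$, (5) and (7) give information at least 1. The claim follows.

**Covering all targets.** Run $n_0=\lceil7\log_2(2|G|)\rceil$ rounds, starting from the uniform $\nu$. After round $t$, choose a design $\mu_t$ of mass at most $W$ on the probed hubs to maximize $\sum_z\nu(z)g_t(z)$. Here $g_t(z)$ is the information at $z$, truncated at 1. This is a linear program. Then multiply $\nu(z)$ by $2^{-g_t(z)}$ and renormalize.

Under the hypotheses of the claim, the optimum is at least $1/2$. Since $2^{-g}\le1-g/2$ on $[0,1]$, the unnormalized total weight shrinks by a factor of at most $3/4$ in each round. Thus
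$$2^{-\sum_tg_t(z)}\le|G|(3/4)^{n_0},$$
which gives $\sum_tg_t(z)\ge n_0/4$ for every $z$. The function $u$ only increases during the stage. Hence the average $\bar\mu$ of the $\mu_t$ gives every target information at least $1/4$.

The stage makes at most $b^CB$ probes. Choose $\ell_0=C\log(bB)$ so that all are accurate with probability at least $1-1/(2B)$.

**The test.** Let $\ell_1=\log(2|G|B/\alpha)$. At each probed hub draw $n_y=\lceil32\ell_1\bar\mu(y)\rceil$ fresh observations $X_{y,i}$. Put
$$A_z=\sum_yn_yu(y,z)^2,\qquad Y_z=\sum_yu(y,z)\sum_{i\le n_y}\big(X_{y,i}-\|y-z\|-h\big).$$
Accept if $A_z\ge8\ell_1$ and $Y_z\ge A_z/2$ for all $z\in G$. Otherwise start the next stage. Given the exploration, Hoeffding's inequality bounds each one-sided deviation of $Y_z$ by $A_z/2$ from its mean with probability $e^{-A_z/8}$.

Suppose $m(z^*)\le0$ at some point of the domain, and take $z\in G$ within $h$ of $z^*$. Then $m(y)\le\|y-z\|+h$ for all $y$. So $Y_z$ has nonpositive conditional mean, whatever the exploration produced. The stage accepts with probability at most $\alpha/(2B)$, and the certifier ever accepts with probability at most $\alpha/4$.

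Suppose instead that $M<\tau$, $B>V$, and all probes are accurate. Then $A_z\ge8\ell_1$, and $Y_z$ has conditional mean at least $A_z$. A union bound over $G$, together with the probe failure probability, shows that a stage with $B>V$ rejects with probability at most $1/B$.

**Expected spend.** On every transcript a stage costs at most $CB(k^q\ell+b^{C_0})$, for a constant $C_0=C_0(d)$. Choose
$$b=\lceil\max\{2,\ \log B,\ \ell^{1/C_0}\}\rceil .$$
Then $k\le CK(B)$, and the cost is at most $C\Phi(B)$, where
$$\Phi(B)=B\big[K(B)^q\ell+(\log B)^{C_0}\big].$$
For $B\ge4$ we have $2\Phi(B)\le\Phi(2B)\le C\Phi(B)$.

The first budget above $V$ is at most $4V$, since $V\ge\max\{1,L/3\}$. The stages up to it cost $O(\Phi(4V))$. The $i$-th later stage is reached with probability at most $2^{-i(i+1)/2}$ and costs $O(C^i\Phi(4V))$. The expected total is therefore $O(\Phi(4V))$.

**The complete procedure.** One thread runs the certifier for $\varepsilon=1$ and then for $\varepsilon=-1$. It reports INSENSITIVE if both accept.

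A second thread runs phases $i=1,2,\dots$. In phase $i$ it estimates $\Delta$ on a $2^{-i}$-net to within $2^{-i}$, with simultaneous failure probability at most $\alpha2^{-i-1}$. It reports SENSITIVE if some estimate exceeds $\tau+2^{-i}$ in absolute value. It errs with probability at most $\alpha/2$, and it stops almost surely if $M>\tau$.

Alternate single queries between the threads and return the first report. This procedure is admissible, and its cost is at most twice that of the first thread. This proves (3). □

## B PROOF OF THEOREM 3

Constants in this appendix depend on $d,\tau,L$. We take $V_0$, and hence $\ell$, sufficiently large.

**Normalization.** Put $\theta=\min\{\tau,L/3\}$. A positive 1-Lipschitz function $m$ on $\mathbb R^d$ defines an instance
$$\Delta_m(x)=\tau-\theta\min\{1,m(Lx/\theta)\}\in[0,\tau).$$
We use the coordinates $Lx/\theta$, in which the domain contains $[-3,3]^d$. A design of constant mass meets the constraints in (1) for $\varepsilon=-1$. One query at $x$ has divergence at most $(m(x)-m'(x))^2/(1-\tau^2)$ between $\Delta_m$ and $\Delta_{m'}$.

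**Target systems.** Let $\mathcal T\subset[-1,1]^d$ be a finite set of *targets*, split into $P$ classes. Class $i$ has $N_i$ targets, each of weight $s_z=s_i$, and $N_is_i^{-2}=A$ for all $i$. An *edge* is a set containing one target of each class. Given a family $\Pi$ of edges, put
$$\psi_\pi(x)=\min_{z\in\mathcal T}\big(\|x-z\|+s_z\mathbf 1\{z\in\pi\}\big),\qquad m=\max_\pi\psi_\pi .$$
The maximum runs over $\Pi$ and all singletons. Then $m$ is positive, 1-Lipschitz, and at least $\operatorname{dist}(\cdot,\mathcal T)$.

Write $v(x,z)=(m(x)-\|x-z\|)_+\le s_z$, and say that $x$ *serves* $z$ if $v(x,z)>0$. All targets served by $x$ lie in a maximizing $\pi$. Any target at least as near as a served one is also served. In particular, $x$ serves at most one target per class, namely the nearest.

**Lemma 2 (cost of a realized system).** Let $\max_z s_z\le\delta\le1/8$, and assume the following.

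(G1) Each $\pi\in\Pi$ has a point $c\in[-1,1]^d$ with these properties. For $z\in\pi$, we have $s_z/4\le c_1-z_1\le s_z$, and $2\delta\le c_i-z_i\le3/4$ for $i\ge2$. For $z\notin\pi$, we have $\min_i(c_i-z_i)\le0$.

(G2) The targets are partitioned into *sheets* $F$, each of constant weight $s_F$. Each sheet has a point $y$ with $\operatorname{dist}(y,\mathcal T)=\rho\in[2\delta,1]$. For $z\in F$ it satisfies $y_1-z_1=\rho$, and $|y_i-z_i|\le\rho-2\delta$ for $i\ge2$.

If $\lambda_\pi\ge0$ and $\sum_{\pi\ni z}\lambda_\pi\ge s_z^{-2}$ for all $z$, with $\pi$ ranging over $\Pi$, then
$$V(\Delta_m)\lesssim\sum_{\pi\in\Pi}\lambda_\pi+\sum_Fs_F^{-2}+\delta^{-(d+2)}.$$

*Proof.* Points at distance at least $\delta$ from $\mathcal T$ have slack at least $\delta/2$ from the nearest point of a $\delta/4$-net. Covering them costs $O(\delta^{-(d+2)})$.

Now let $x$ be within $\delta$ of a target $z$. If $x_1-z_1\ge s_z/8$, the point $y$ of its sheet gives $x$ slack at least $s_z/8$. Otherwise, consider any $\pi\ni z$ and its point $c$. The function $x'\mapsto\min_i(c_i-x'_i)$ is 1-Lipschitz, so by (G1) it is at most $\psi_\pi$. Hence $m(c-\mathbf 1)\ge1$. The location $c-\mathbf 1$ thus gives $x$ slack at least $\min_i(c_i-x_i)\ge s_z/8$.

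Put mass $64\theta^{-2}s_F^{-2}$ at each sheet point and mass $64\theta^{-2}\lambda_\pi$ at each $c-\mathbf 1$. □

**Credits.** Let $\Pi$ be random, and let a *good event* for $\Pi$ have probability at least $2/3$. Fix an admissible procedure. Put $c_0=(1-\tau^2)/8$ and $T_0=c_0P\ell A/10$, and retain only its first $\lfloor T_0\rfloor$ queries. Define
$$I_t(z)=\min\Big\{c_0\ell,\ \sum_{t'\le t}v(x_{t'},z)^2\Big\},\qquad a_{t,i}=s_i^{-2}\sum_{z\text{ in class }i}\big(I_t(z)-I_{t-1}(z)\big).$$
Each *credit* $a_{t,i}$ lies in $[0,1]$. A single target of class $i$ accounts for total credit at most $c_0\ell s_i^{-2}$.

**Lemma 3 (pair criterion).** Suppose that
$$\mathbb E\sum_ta_{t,i}a_{t,i'}\le\frac{c_0\ell A}{4P}\qquad\text{for all }i\ne i'.\tag{8}$$
Then the uncapped procedure has $\mathbb E_{\Delta_m}T>T_0/8$ for some good $\Pi$.

*Proof.* Suppose not. For each good $\Pi$, Markov's inequality shows that INSENSITIVE is reported within $T_0$ queries with probability at least $5/8$.

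Fix such a $\Pi$ and a target $z$. Modify the capped procedure to abstain just before $\sum_t v(x_t,z)^2$ would exceed $c_0\ell$. It remains valid, so by (2) it reports INSENSITIVE with probability at most $1/4$. Thus $I_t(z)$ reaches $c_0\ell$ with probability at least $3/8$. Summing over the class and averaging over $\Pi$ gives $\mathbb E\sum_ta_{t,i}\ge c_0\ell A/4$.

On $[0,1]^P$ we have $\sum_ia_i\le1+\sum_{i<i'}a_ia_{i'}$, because both sides are multilinear and the inequality holds at the vertices. Summing over $t$ and using (8) gives $T_0\ge c_0P\ell A/8$, a contradiction. □

**Tree coordinates and parameters.** Give the nodes of a complete $g$-ary tree of depth $n$ nested intervals $[l_u,r_u]$. The root has $[0,1]$, and the children of a node divide the middle half of its interval equally. A node of depth $i$ has length $(2g)^{-i}$. Identify a leaf $t$ with the midpoint of its interval.

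If $u$ is an ancestor of $t$, possibly $t$ itself, then $t-l_u$ and $r_u-t$ both lie in $[\frac14,\frac34](2g)^{-i}$. Otherwise one of them is negative. Distinct nodes have distinct right endpoints, and all endpoints are multiples of $(2g)^{-n}/4$.

Take $b=\lceil\ell^{2d+5}\rceil$ and $n=\lfloor c_1\log\bar V/\log\ell\rfloor$, with $c_1$ a small constant. Then $n\le\ell$. If $n<2$, then $K(\bar V)$ is bounded and Theorem 1 suffices. So assume $n\ge2$, in which case $n\asymp K(\bar V)$.

Both constructions below have $\log A\lesssim n\log\ell$ and, on the good event, $V\lesssim A$. For small $c_1$, good instances therefore have $V\le\bar V$. Once (8) is checked, Lemma 3 gives $R_d\gtrsim P$.

**Part (a): construction.** Use $q\ge2$ trees with branching $b$. Put $\delta=(2b)^{-n}/8$ and $s=\delta^{d+1}$. For each tuple of nodes $(u_1,\dots,u_q)$ whose depths sum to $n$, take the target
$$(0,\ l_{u_1},-r_{u_1},\ \dots,\ l_{u_q},-r_{u_q})$$
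with weight $s$. Its class is its depth vector. Thus $P=\binom{n+q-1}{q-1}\asymp n^{q-1}$, $N_i=b^n$ and $A=b^ns^{-2}$.

A tuple of leaves $(t_1,\dots,t_q)$ defines the edge of all targets made of their ancestors. It satisfies (G1) with $c=(s,t_1,-t_1,\dots,t_q,-t_q)$. All targets form one sheet, with $y=(1,\frac12,-\frac12,\dots,\frac12,-\frac12)$ and $\rho=1$. If $d$ is even, append a last coordinate, equal to 0 for the targets and $y$, and to $1/2$ for $c$.

Let $\Pi=(\pi_e)$ consist of $\lceil\ell^2\rceil b^n$ independent uniform edges. The good event is that every target lies in at least $\ell^2/2$ of them. By Chernoff's bound it fails with probability at most $Pb^ne^{-\ell^2/8}\le1/3$. On it, Lemma 2 with $\lambda_\pi=2/(\ell s)^2$ gives $V\lesssim A$.

**Part (a): the pair bound.** Let $\mathcal R_e$ be the set of $x$ whose two nearest targets both lie in $\pi_e$, with ties broken by a fixed order. Two distinct targets of one class share no edge. Two targets of different classes fix at least $n+1$ digits of any common edge. Hence $\Pr(x\in\mathcal R_e)\le b^{-n-1}$ for every fixed $x$.

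Deleting $\pi_e$ changes $m$ by at most $s$, and only on $\mathcal R_e$. Indeed, if $\psi_{\pi_e}(x)$ exceeds $\|x-z\|$ for at most one target, a singleton does at least as well at $x$.

Let $T_e$ count the retained queries in $\mathcal R_e$. When $\pi_e$ is deleted from the instance, the transcript is independent of $\pi_e$, so
$$\mathbb E\,s^2T_e\le s^2T_0b^{-n-1}\lesssim P\ell/b.$$
By the chain rule, the mean divergence from this transcript law to the true one is also $O(P\ell/b)$. Pinsker's inequality then gives, under the true law,
$$\mathbb E\min\{1,s^2T_e\}\lesssim\sqrt{P\ell/b}.$$

If $a_{t,i}a_{t,i'}>0$, then $x_t\in\mathcal R_e$ for some edge $\pi_e$ containing all targets served by $x_t$. The class-$i$ target of that edge accounts for total credit at most $\ell s^{-2}$. Therefore
$$\mathbb E\sum_ta_{t,i}a_{t,i'}\le\ell s^{-2}\sum_e\mathbb E\min\{1,s^2T_e\}\lesssim\ell A\cdot\ell^2\sqrt{P\ell/b}.$$
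Since $P\le(2\ell)^{q-1}$, this implies (8) for large $\ell$. Part (a) follows.

**Part (b): construction.** Let $\beta=2b$ and $b'=b\beta^2$. Use one tree with branching $b$ and one with branching $b'$. Put
$$\rho=\beta^{-n}/4,\qquad\delta=\rho(2b')^{-n}/16,\qquad\sigma=\delta^5.$$
For $0\le i\le n$, class $i$ consists of the pairs $(u,w)$ with $u$ at depth $i$ in the first tree and $w$ at depth $n-i$ in the second. Such a pair is placed at
$$(\sigma l_u,\ -r_u,\ \rho l_w/2,\ -\rho r_w/2)$$
and has weight $s_i=\sigma\beta^{-i}$. Thus $P=n+1$, $N_i=b^i(b')^{n-i}$ and $A=(b')^n\sigma^{-2}$.

Give each target $z=(u,w)$ of class less than $n$ an independent uniform digit $f(z)\in\{1,\dots,b\}$. Its *successor* is the pair formed by child number $f(z)$ of $u$ and the parent of $w$. The edges are the $(b')^n$ successor paths starting in class 0.

Each path consists of all targets made of ancestors of a pair of leaves $(t_1,t_2)$. It satisfies (G1) with $c=(\sigma t_1,-t_1,\rho t_2/2,-\rho t_2/2)$. The targets with a given $u$ form a sheet, with $y=(\sigma l_u+\rho,-r_u,0,0)$. Condition (G2) holds because distinct right endpoints in the first tree are at least $\rho$ apart. The sheets cost $\sum_ib^is_i^{-2}\le2A$.

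A target outside class 0 has a binomial number of predecessors, with mean $\beta^2$. The good event is that all these numbers are at least $(1-1/n)\beta^2$. It fails with probability at most $(n+1)(b')^ne^{-\beta^2/(2n^2)}\le1/3$. On it, at least $\beta^{2i}/4$ paths pass through each target of class $i$. Lemma 2 with $\lambda_\pi=4\sigma^{-2}$ gives $V\lesssim A$.

**Part (b): the pair bound.** Fix $i<i'$. Let $m^\circ$ be obtained by replacing every class-$i$ digit by 1. Paths change only in classes above $i$, so $|m-m^\circ|\le s_{i+1}$.

Let $O$ consist of the retained transcript and all digits outside class $i$. Let $\iota_z$ be the mutual information between $f(z)$ and $O$. The digits are independent, so $\sum_{z\text{ in class }i}\iota_z$ is at most the joint mutual information between the class-$i$ digits and $O$. That is at most the mean divergence from the transcript law under $m$ to the law under $m^\circ$. Hence
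$$\sum_{z\text{ in class }i}\iota_z\lesssim T_0s_{i+1}^2\lesssim n\ell N_i/\beta^2.\tag{9}$$

Compute credits $a^\circ_{t,i}$ from the same queries with $m^\circ$ in place of $m$. They are functions of $O$. At each query, the squared slack of the nearest class-$i$ target changes by at most $2s_i^2/\beta$. Changing one entry of a nonnegative sequence by $\xi$ changes the increments of its truncated partial sums by at most $2\xi$ in total. Therefore
$$\sum_t|a_{t,i}-a^\circ_{t,i}|\le4T_0/\beta.\tag{10}$$

Let $z_t$ be the class-$i$ target nearest to $x_t$. Let $g_t$ be digit $i+1$ of the first node of the nearest class-$i'$ target. If $a_{t,i}a_{t,i'}>0$, these two targets lie on one path, and so $f(z_t)=g_t$.

For a fixed $z$ in class $i$, consider
$$\sum_{t:\,z_t=z}a^\circ_{t,i}\mathbf 1\{f(z)=g_t\}.$$
It is at most $\ell s_i^{-2}$. If $f(z)$ were independent of $O$, its mean would be at most $\ell s_i^{-2}/b$. By Pinsker's inequality its true mean is at most $\ell s_i^{-2}(1/b+\sqrt{\iota_z})$. Sum over $z$, and use Cauchy–Schwarz, (9) and (10):
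$$\mathbb E\sum_ta_{t,i}a_{t,i'}\lesssim\ell A\,\frac{1+\sqrt{n\ell}+n}{b}.$$
Since $n\le\ell$ and $b\ge\ell^{13}$, this implies (8) for large $\ell$. Part (b) follows. □
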